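# FACES OF THE CONE OF NONNEGATIVE POLYNOMIALS IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

## PART 1: THE GENERAL CONSTRUCTION

### Introduction.

This paper asks how many extreme polynomials are needed to represent a nonnegative polynomial of several variables, and what the faces of the cone of such polynomials can look like.

The question comes from constrained approximation. Karlin and Shapley [9] proved that a polynomial nonnegative on an interval is a sum of at most two extreme ones, whatever its degree. Rudin [13] based a method of convex polynomial approximation on this theorem, using it to replace infinitely many constraints by finitely many. In $d$ variables and degree $n$, Carathéodory's theorem guarantees only a representation with $\binom{n+d}{d}$ terms. One would like to know how much of the one-variable saving remains.

The least number of terms which always suffices is the Carathéodory number of the cone. The closest earlier work is that of Naldi [11], who studied this number in the cases where nonnegative forms are sums of squares, and computed it for quadratic and binary forms. Extreme forms outside these cases were studied by Choi and Lam [5] and in [2]. Blekherman [1] examined dimensions of faces, and Kunert [10] described the faces for ternary quartics. Lower bounds which grow with the degree are known for the cone of sums of squares [6] and for the dual cone of moments [7]. I know of no such bound for the nonnegative polynomials themselves.

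Three results will be proved. In the first two, $d\ge2$ is fixed, and the polynomials are required to be nonnegative on a given subset of $\mathbb R^d$ with nonempty interior, such as a cube or the whole space.

1. For even $n$, the Carathéodory number has the exact order $n^d$. Thus Carathéodory's bound can be improved only by a factor depending on $d$. The cone in fact has a simplicial face whose dimension is of this order (Theorems 5.2 and 6.1).
2. The cone over any polytope occurs as a face in all sufficiently large even degrees. Two variables are enough (Theorem 8.1).
3. If both the degree and the number of variables may grow, the faces of the cones of globally nonnegative polynomials are, up to linear isomorphism, exactly the pointed closed convex semialgebraic cones (Theorem 9.1).

The faces are not asserted to be exposed, and the constant in the first result is small.

The first part develops a general way of producing faces. Two polynomials $a,b$ are chosen so that every polynomial of the relevant degree which is dominated by $a^2+b^2$ is a quadratic form in $a,b$ with coefficients of low degree. The quotient $a/b$ then acts as an additional variable. Its graph is given sharp peaks at prescribed places, and each peak imposes a single linear inequality. Starting from two squares with many real common zeros is an idea of Hilbert; see Reznick [12]. The second part obtains the three results by choosing the peaks.

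### 1. Definitions and Notation.

Throughout, $d\ge2$. Points of $\mathbb R^d$ are written $x=(x_1,x_2,z)$, where $z$ is absent if $d=2$. The real polynomials of total degree at most $n$ form the space $\Pi_n$. The letter $S$ denotes a subset of $\mathbb R^d$ with nonempty interior, and

$$K_n(S)=\{p\in\Pi_n:\ p\ge0\text{ on }S\}.$$

This is a closed convex cone. It is pointed, meaning that it contains no line.

A *face* of a convex cone $K$ is a convex subcone $F$ such that $p,q\in K$ and $p+q\in F$ imply $p,q\in F$. A nonzero element is *extreme* if its nonnegative multiples form a face. The *Carathéodory number* $\operatorname{Car}K$ of a pointed closed convex cone is the least $m$ such that each element is a sum of at most $m$ extreme elements. By Carathéodory's theorem, $\operatorname{Car}K\le\dim K$.

A cone is *simplicial* if it is generated by linearly independent vectors. The *cone over* a compact convex set $Q$ is $\{(t,ty):t\ge0,\ y\in Q\}$. A cone *occurs in* $K$ if it is linearly isomorphic to a face of $K$.

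The ball $|x|\le2$ is denoted by $B$. The letters $c,C$ denote positive constants which may change from line to line.

### 2. Polynomials Dominated by a Sum of Two Squares.

**Definition 2.1:** Let $V(x_1)$ be a polynomial whose zeros are all real and simple. A polynomial $a$ of degree $e\ge1$ *splits over* $V$ if, for each zero $\xi$ of $V$, the polynomial $t\mapsto a(\xi,t,0)$ has degree $e$ and has $e$ distinct real zeros. The points $(\xi,t,0)$ so obtained are called *marked*. Splitting over a polynomial $U(x_2)$ is defined by exchanging $x_1$ and $x_2$.

The following lemma is an elementary relative of Noether's $AF+BG$ theorem. For the use of real zeros to force divisibility, compare [4].

**Lemma 2.2:** Let $a$ split over $V$, and let $j$ be 1 or 2. Suppose that a polynomial $g$ satisfies the following near each marked point:

- if $j=1$, then $g=0$ wherever $a=V=0$;
- if $j=2$, then $|g|\le Ca^2$ wherever $V=0$.

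Then $g=a^jA+Vg'$ for polynomials $A,g'$, and both terms have degree at most $\deg g$.

*Proof:* The polynomial $a^j$ has total degree $je$ and contains the monomial $x_2^{je}$. Hence $g$ can be divided by $a^j$, as a polynomial in $x_2$, without raising total degrees. The remainder has degree less than $je$ in $x_2$.

Let $V(\xi)=0$ and let $z$ be near $0$. Then $a(\xi,\cdot,z)$ has $e$ distinct real zeros near the marked ones, and the remainder vanishes at each to order at least $j$. The remainder therefore vanishes on an open part of the hyperplane $x_1=\xi$, and so on all of it. It is thus divisible by $V$. ∎

**Theorem 2.3:** Let $k\ge1$, and let $a_0,b_0$ be relatively prime polynomials of degree $\mu\ge1$. Let $U(x_2)$ and $V(x_1)$ have degree $r>2\mu+2k$, with all zeros real and simple. Suppose that $a=a_0U$ splits over $V$ and that $b=b_0V$ splits over $U$. Put $n=2(\mu+r+k)$.

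If $g\in\Pi_n$ satisfies $|g|\le C(a^2+b^2)$ near the marked points of $a$ and of $b$, then

$$g=A_2a^2+A_1ab+A_0b^2$$

with uniquely determined $A_0,A_1,A_2\in\Pi_{2k}$.

*Proof:* Since $b=0$ where $V=0$, Lemma 2.2 gives $A_2\in\Pi_{2k}$ such that $V$ divides $g-A_2a^2$. Likewise $U$ divides $g-A_0b^2$ for some $A_0\in\Pi_{2k}$. Since $U$ divides $a$ and $V$ divides $b$,

$$g-A_2a^2-A_0b^2=UVg_1,\qquad \deg g_1\le2\mu+2k<r. \tag{1}$$

The factor $a_0$ also splits over $V$. At its marked points $U\ne0$, because the zeros in Definition 2.1 are distinct. Let $y$ be a common real zero of $a_0$ and $V$ near one of these points. Then $a(y)=b(y)=0$, so the left side of (1) is $O(|x-y|^2)$. Differentiation in $x_1$ gives $UV'g_1=0$ at $y$, whence $g_1(y)=0$.

Lemma 2.2 now gives $g_1=a_0A+Vg'$, and $g'=0$ because $\deg g_1<r$. Thus $a_0$ divides $g_1$, and by symmetry so does $b_0$. Therefore $g_1=a_0b_0A_1$ with $A_1\in\Pi_{2k}$, as required.

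For uniqueness, suppose $g=0$. Then $A_2$ vanishes on the $r$ hyperplanes where $V=0$, so $A_2=0$. Similarly $A_0=0$, and then $A_1=0$. ∎

### 3. Rational Functions with Sharp Peaks.

A set $T$ will be called *admissible* if it is a nonempty real algebraic set, lies in the ball $|x|\le1/4$, and has finite projection on the $(x_1,x_2)$-plane. A *height function* is a map $H:T\to[0,2]$ which is the restriction of a polynomial. Every nonempty finite subset of the ball is admissible, and every map from such a set into $[0,2]$ is a height function. A *grid of order $N$* is an admissible set $\Xi^d$, where $\Xi\subset\mathbb R$ has $N$ elements.

Given an admissible $T$, let $\Xi$ be the set of values taken on it by $x_1$ and $x_2$, and let $N=|\Xi|$. Define

$$P(t)=\prod_{\xi\in\Xi}(t-\xi),\qquad X=P(x_1),\qquad Y=P(x_2),\qquad W=X^6+Y^4.$$

Put $\delta(x)=\operatorname{dist}(x,T)$ and $B'=\{x\in B:W(x)\ne0\}$. The set $B'$ is dense in $B$ and disjoint from $T$.

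A nonnegative polynomial which vanishes on $T$ is $O(\delta^2)$. A rational function can be bounded below by a multiple of $\delta$ and still approach zero along a cusp.

**Lemma 3.1:** There are an integer $\nu\ge1$ and a polynomial $q\ge0$ such that

$$h=\frac{(Y^2-X^3)^2+X^4Y^2}{W}+\frac{q}{W^\nu}$$

satisfies $h\ge c\delta$ on $B'$, while each point of $T$ is approached by an arc in $B'$ along which $h\to0$. For a grid one may take $\nu=1$ and $\deg q\le2N$.

*Proof:* For $\omega\in\Xi^2$ put $T_\omega=\{z:(\omega,z)\in T\}$. Let $q_\omega(z)\ge0$ be a polynomial with real zero set $T_\omega$, taking $q_\omega=1$ if that set is empty. The Łojasiewicz inequality [3, Section 2.6] gives an integer $\nu\ge1$ such that

$$\operatorname{dist}(z,T_\omega)^{2\nu}\le Cq_\omega(z)\qquad(|z|\le2)$$

for every nonempty $T_\omega$. Let $\ell_\omega(x_1,x_2)$ be the tensor product Lagrange polynomials of $\Xi^2$, and set

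$$q=\sum_\omega\ell_\omega^{8\nu}q_\omega .$$

For a grid, take instead $\nu=1$ and $q=\sum_{i\ge3}P(x_i)^2$. In both cases

$$\delta\le C\bigl(|X|+|Y|+q^{1/(2\nu)}\bigr)\quad\text{on }B. \tag{2}$$

For a grid this holds because the zeros of $P$ are simple. In the general case only points with small $|X|+|Y|$ need be considered. There $(x_1,x_2)$ lies within $C(|X|+|Y|)$ of some $\omega$, and $q\ge cq_\omega$, which gives (2).

Where $h>1/2$, the inequality $h\ge c\delta$ holds because $\delta$ is bounded. Suppose $h\le1/2$. Since $(Y^2-X^3)^2=W-2X^3Y^2$, we have $X^3Y^2\ge W/4$, and in particular $X>0$. The inequalities $X^4Y^2\le hW$ and $Y^4\le W$ then give

$$X\le4h,\qquad Y^2\le4X^3.$$

Consequently $|Y|\le Ch$, $W\le Ch^6$, and $q\le hW^\nu\le Ch^{2\nu}$. By (2), $\delta\le Ch$.

Finally, let $(\omega,z^*)\in T$. Since $X,Y$ are local coordinates at $\omega$, the equations $X=t^2$, $Y=t^3$, $z=z^*$ define an arc through this point. On it $W=2t^{12}$, the first term of $h$ equals $t^2/2$, and $q=O(t^{16\nu})$. Hence $h\to0$ as $t\to0$. ∎

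**Theorem 3.2:** Let $T$ be admissible, let $H$ be a height function, and let $k\ge1$ and $L>0$. For every sufficiently large even $n$ there are polynomials $a,b$ as in Theorem 2.3 such that $b\ne0$ on $B'$ and the quotient $s(x)=a(x)/b(x)$ has these properties:

(i) For each $x\in B'$, either $|s(x)|\le1/2$, or there is $x^*\in T$ with
$$1/2<s(x)\le H(x^*)-L|x-x^*|.$$

(ii) For each $x^*\in T$, the point $(H(x^*),x^*)$ is a limit of points $(s(x),x)$ with $x\in B'$.

If $T$ is a grid of order $N$, every even $n\ge6(d+12)N+6k+2$ will do.

*Proof:* Regard $H$ as a polynomial, and choose an integer $\mu$ with

$$\mu\ge14\nu N,\qquad \mu>\deg H+2N+6\nu N,\qquad \mu>\deg q.$$

For a grid, interpolation allows $\deg H\le d(N-1)$, and $\mu=(d+12)N$ is suitable. Every even $n\ge6\mu+6k+2$ has the form $2(\mu+r+k)$ with $r>2\mu+2k$. Fix such an $r$.

Consider the relatively prime forms

$$\alpha=\prod_{i=1}^{\mu}(x_2+ix_1),\qquad \beta=\prod_{i=\mu+1}^{2\mu}(x_2+ix_1).$$

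Each of their monomials has a factor $x_1^{7\nu N}$ or $x_2^{7\nu N}$. In each monomial replace one such factor by $X^{7\nu}$ or $Y^{7\nu}$ respectively. The resulting polynomials $\tilde\alpha,\tilde\beta$ have leading forms $\alpha,\beta$. Since $|X|+|Y|\le C\delta$ on $B$,

$$|\tilde\alpha|+|\tilde\beta|\le CW^\nu\delta\quad\text{on }B. \tag{3}$$

With large parameters $\Lambda$ and $R$, define

$$U=\prod_{j=1}^r\Bigl(1-\frac{x_2}{jR}\Bigr),\qquad V=\prod_{j=1}^r\Bigl(1-\frac{x_1}{jR}\Bigr),\qquad \Theta=\sum_{\omega\in\Xi^2}\frac{V(\omega_1)}{U(\omega_2)}\,\ell_\omega,$$

$$a_0=H\Theta W^\nu+\tilde\alpha,\qquad b_0=W^\nu(1+\Lambda h)+\tilde\beta .$$

These last two are polynomials with leading forms $\alpha,\beta$, so they are relatively prime. Put $a=a_0U$ and $b=b_0V$. Then

$$s(x)=\frac{H\Theta U/V+(U/V)\,\tilde\alpha/W^\nu}{1+\Lambda h+\tilde\beta/W^\nu}. \tag{4}$$

As $R\to\infty$, the polynomials $U,V,\Theta$ tend to 1 coefficientwise. Thus $H\Theta U/V$ has uniformly bounded gradient on $B$ for large $R$, and it equals $H$ on $T$. Let $x\in B'$, and let $x^*$ be a nearest point of $T$. By (3), the numerator of (4) differs from $H(x^*)$ by at most $C_1\delta$, where $C_1$ does not depend on $\Lambda$ or on large $R$.

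By Lemma 3.1 and (3), $\Lambda$ can be fixed so that the denominator is at least $1+2(L+C_1)\delta$ on $B'$. In particular $b\ne0$ there. Since $H(x^*)\ge0$, it follows that $s(x)\ge-1/2$. If $s(x)>1/2$, multiplication by the denominator gives

$$s(x)+(L+C_1)\delta\le H(x^*)+C_1\delta .$$

This proves (i). Along the arcs of Lemma 3.1 the denominator tends to 1 and the numerator tends to the height at the endpoint. This proves (ii).

It remains to check splitting. For $j=1,\dots,r$,

$$R^{-\mu}a_0(jR,tR,0)\longrightarrow\alpha(j,t)\qquad(R\to\infty)$$

coefficientwise, and the limit has $\mu$ distinct negative zeros. For large $R$ the polynomial $a_0(jR,\cdot,0)$ therefore has $\mu$ distinct negative zeros. The zeros of $U$ are positive, so $a$ splits over $V$. The same argument applied to $\beta(t,j)$ shows that $b$ splits over $U$. ∎

### 4. Transfer of Faces.

Fix $k\ge1$, and now let $s$ be an independent variable. Let $\mathcal G$ be the space of polynomials

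$$G(s,x)=A_2(x)s^2+A_1(x)s+A_0(x),\qquad A_i\in\Pi_{2k}.$$

Choose distinct numbers $\gamma_1,\dots,\gamma_k$ in $(0,1/4)$, and put

$$\rho(x)=\prod_{i=1}^k(|x|^2-\gamma_i^2),\qquad G_0=(\rho-1)s^2+(\rho+1).$$

For $L\ge8$, let $\mathcal U$ be the convex cone of all $G\in\mathcal G$ such that:

(a) $A_2u^2+A_1uv+A_0v^2\ge0$ for all real $u,v$ when $|x|\ge2$;

(b) $G\ge0$ when $|s|\le1/2$ and $|x|\le2$;

(c) $|\nabla_xG|\le-L\,\partial_sG$ when $1/2\le s\le2$ and $|x|\le1/2$.

**Lemma 4.1:** If $L$ is large enough, $G_0$ is an interior point of $\mathcal U$.

*Proof:* For $|x|\ge2$ we have $\rho\ge(|x|^2/2)^k\ge2$, so $\rho-1\ge c|x|^{2k}$. Hence (a) holds in a neighborhood of $G_0$. Since $\rho\ge-1/16$ everywhere, $G_0=1-s^2+\rho(1+s^2)$ is strictly positive on the compact set in (b). On the compact set in (c) we have $|\rho|\le1/4$, and so $\partial_sG_0\le-3/4$. Thus (c) is strict for large $L$. ∎

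Such an $L$ is fixed from now on.

**Theorem 4.2:** Let $T$ be admissible, let $H$ be a height function, and put

$$\mathcal C=\{G\in\mathcal G:\ G(H(x),x)\ge0\text{ for all }x\in T\}.$$

Let $F$ be a face of $\mathcal C$ contained in $\mathcal U$. Then $F$ occurs in $K_n(S)$ for every $n$ allowed by Theorem 3.2. The polynomials of the resulting face are nonnegative on all of $\mathbb R^d$ and have a common zero in $S$.

*Proof:* Take $a,b$ from Theorem 3.2. After a translation and dilation of $S$, its interior contains $B$ and the finitely many marked points. Define

$$\Phi(G)=A_2a^2+A_1ab+A_0b^2 .$$

By Theorem 2.3, $\Phi$ is an injective linear map of $\mathcal G$ into $\Pi_n$. Its values vanish at the marked points, and $\Phi(G)(x)=b(x)^2G(s(x),x)$ on $B'$.

Let $G\in F$. By (a), $\Phi(G)\ge0$ outside $B$. Let $x\in B'$. If $|s(x)|\le1/2$, then $G(s(x),x)\ge0$ by (b). Otherwise take $x^*$ from Theorem 3.2(i). Then $|x-x^*|\le3/16$, so the segment from $(H(x^*),x^*)$ to $(s(x),x)$ lies in the region of (c). The derivative of $G$ along this segment is at least

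$$\bigl(H(x^*)-s(x)-L|x-x^*|\bigr)(-\partial_sG)\ge0.$$

Hence $G(s(x),x)\ge G(H(x^*),x^*)\ge0$. By continuity, $\Phi(G)\ge0$ on $\mathbb R^d$.

Now suppose $\Phi(G)=p_1+p_2$ with $p_1,p_2\in K_n(S)$. Near the marked points,

$$0\le p_i\le\Phi(G)\le C(a^2+b^2).$$

By Theorem 2.3, $p_i=\Phi(G^{(i)})$ for some $G^{(i)}\in\mathcal G$, and $G^{(1)}+G^{(2)}=G$. Since $p_i\ge0$ on $B'$, Theorem 3.2(ii) shows that $G^{(i)}\in\mathcal C$. As $F$ is a face of $\mathcal C$, both $G^{(i)}$ lie in $F$. Thus $\Phi(F)$ is a face of $K_n(S)$. ∎

## PART 2: NONNEGATIVE POLYNOMIALS

### 5. Large Simplicial Faces.

The peaks will be placed on or near the zero set of $G_0$. For $|x|\le1/4$ put

$$\sigma(x)=\sqrt{\frac{1+\rho(x)}{1-\rho(x)}},\qquad \lambda_x(G)=G(\sigma(x),x).$$

Then $0.9<\sigma<1.1$ and $\lambda_x(G_0)=0$.

**Lemma 5.1:** If $G\in\mathcal G$ is not a constant multiple of $G_0$, then the points $x$ with $\lambda_x(G)=0$ are zeros of a nonzero polynomial of degree at most $8k$. The same statement holds with all polynomials restricted to the hyperplane $x_1=0$.

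*Proof:* We have

$$(1-\rho)\lambda_x(G)=A_2(1+\rho)+A_0(1-\rho)+A_1\sqrt{1-\rho^2}.$$

The points in question are therefore zeros of

$$\bigl(A_2(1+\rho)+A_0(1-\rho)\bigr)^2+A_1^2(\rho^2-1).$$

Suppose this polynomial is identically zero. Since $\rho>1$ for large $|x|$, it follows that $A_1=0$ and $A_2(\rho+1)=A_0(\rho-1)$. The polynomials $\rho\pm1$ are relatively prime and have degree $2k$, so $G$ is a constant multiple of $G_0$. The argument is unchanged on the hyperplane. ∎

**Theorem 5.2:** Let $d\ge2$, let $S\subset\mathbb R^d$ have nonempty interior, and let $k\ge1$. For every even $n\ge100(d+12)k$, the cone $K_n(S)$ has a simplicial face of dimension at least

$$\frac12\binom{2k+d}{d}.$$

*Proof:* Let $T$ be a grid of order $N=16k$. A nonzero polynomial of degree $e$ vanishes on at most the fraction $e/N$ of such a grid [14]. By Lemma 5.1, if $G$ is not a multiple of $G_0$, then $\lambda_x(G)\ne0$ for at least half of the points $x\in T$.

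In particular, the functionals $\lambda_x$, $x\in T$, span the annihilator of $G_0$. This space has dimension

$$m=3\binom{2k+d}{d}-1.$$

Choose $x^1,\dots,x^m\in T$ whose functionals form a basis of it. Choose $G_1,\dots,G_m\in\mathcal G$ with $\lambda_{x^i}(G_j)$ equal to 1 for $i=j$ and to 0 otherwise. Then $G_0,G_1,\dots,G_m$ is a basis of $\mathcal G$.

By averaging over $T$, there is a point $x^0\in T$ such that $\lambda_{x^0}(G_j)\ne0$ for at least $m/2$ indices $j$. Since $m/2>1$, this point differs from $x^1,\dots,x^m$. Select a set $J$ of at least $m/4$ indices for which these nonzero numbers have a common sign.

Let $\tau$ be a small number of that sign. Define a height function by

$$H(x^0)=\sigma(x^0)+\tau,\qquad H(x^i)=\sigma(x^i)\quad(1\le i\le m),$$

and $H=0$ on the rest of $T$. Write $\lambda(G)=G(H(x^0),x^0)$. Since $\partial_sG_0<0$ at $(\sigma(x^0),x^0)$, the number $\lambda(G_0)$ has the sign of $-\tau$. For $j\in J$ the numbers

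$$\varepsilon_j=-\lambda(G_0)/\lambda(G_j)$$

are therefore positive, and they tend to zero with $\tau$. By Lemma 4.1, $\tau$ can be fixed so that

$$G_j'=G_0+\varepsilon_jG_j\in\mathcal U\qquad(j\in J).$$

With $\mathcal C$ as in Theorem 4.2, consider its face

$$F=\{G\in\mathcal C:\ \lambda(G)=0,\ \ \lambda_{x^i}(G)=0\text{ for }1\le i\le m,\ i\notin J\}.$$

Each $G_j'$ belongs to $F$, the inequalities at points of height zero being supplied by (b). Conversely, let $G=tG_0+\sum_{i=1}^m c_iG_i$ belong to $F$. Then $c_i=\lambda_{x^i}(G)$ is nonnegative, and it is zero for $i\notin J$. The equation $\lambda(G)=0$ determines $t$ from the $c_i$. Hence

$$G=\sum_{j\in J}(c_j/\varepsilon_j)\,G_j'.$$

Thus $F$ is generated by the linearly independent elements $G_j'$, and it lies in $\mathcal U$. Its dimension is at least $m/4\ge\frac12\binom{2k+d}{d}$. Finally,

$$6(d+12)N+6k+2\le100(d+12)k,$$

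so Theorem 4.2 applies. ∎

### 6. The Number of Extreme Terms.

**Theorem 6.1:** Let $d\ge2$, and let $S\subset\mathbb R^d$ have nonempty interior. For every even $n$,

$$\frac1{2\,d!}\left(\frac{n}{100(d+12)}\right)^d\ \le\ \operatorname{Car}K_n(S)\ \le\ \binom{n+d}{d}.$$

*Proof:* The upper bound is Carathéodory's. The lower bound is trivial if $n<100(d+12)$. Otherwise apply Theorem 5.2 with $k=\lfloor n/(100(d+12))\rfloor$, and let $p$ be the sum of the generators of the simplicial face.

In any representation of $p$ as a sum of extreme elements of $K_n(S)$, each term belongs to that face. It is therefore a multiple of one generator. By linear independence, every generator must appear. It remains to note that $\binom{2k+d}{d}\ge(2k)^d/d!$ and $2k\ge n/(100(d+12))$. ∎

For the cube $S=[0,1]^d$ the order $n^d$ holds in odd degrees also. Indeed, $x_1K_{n-1}(S)$ is the face of $K_n(S)$ consisting of the polynomials which vanish where $x_1=0$.

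The polynomials just constructed do arise in approximation problems.

**Corollary 6.2:** Let $S=[0,1]^d$ with $d\ge2$, and let $n\ge100(d+12)$ be even. There is a polynomial in $\Pi_n\setminus K_n(S)$ whose best $L^2(S)$ approximation from $K_n(S)$ requires at least as many extreme terms as the lower bound in Theorem 6.1.

*Proof:* Take $p$ as in the last proof. By Theorem 4.2 it has a zero $y\in S$. Let $g\in\Pi_n$ represent evaluation at $y$ in the $L^2$ inner product. Then $(p-g)(y)=-\|g\|^2<0$, and for $p'\in K_n(S)$,

$$\|p'-(p-g)\|^2=\|p'-p\|^2+2p'(y)+\|g\|^2.$$

The unique minimum is at $p'=p$. ∎

### 7. Faces with a Prescribed Cross Section.

To control the shape of a face, the space $\mathcal G$ is first reduced by equality constraints. Choose $\theta\ne0$ so small that $\rho-\theta$, like $\rho$, is a product of equations of $k$ distinct spheres about the origin, with radii in $(0,1/4)$. Put

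$$s_1=\sqrt{(1+\theta)/(1-\theta)},\qquad f(s,x)=(s-1)(s-s_1)x_1.$$

**Lemma 7.1:** There is a finite set $T_0$ in the ball $|x|\le1/4$, on which $f(\sigma(x),x)=0$, such that the solutions $G\in\mathcal G$ of $\lambda_x(G)=0$ for all $x\in T_0$ are exactly

$$G=tG_0+fA,\qquad t\in\mathbb R,\quad A\in\Pi_{2k-1}.$$

*Proof:* Let $Z$ be the part of the ball where $\rho=0$, $\rho=\theta$ or $x_1=0$. The displayed polynomials satisfy $\lambda_x(G)=0$ on $Z$.

Conversely, suppose $\lambda_x(G)=0$ on $Z$. Then $G(1,\cdot)$ vanishes on the $k$ spheres where $\rho=0$, so it is a constant multiple of $\rho$. Since $G_0(1,\cdot)=2\rho$, subtraction of a multiple of $G_0$ reduces the matter to the case $G(1,\cdot)=0$. In the same way, $G(s_1,\cdot)$ is a constant multiple of $\rho-\theta$. Hence

$$G=(s-1)\bigl((s-s_1)A_2+t'(\rho-\theta)\bigr)$$

for a constant $t'$. By Lemma 5.1, the restriction of $G$ to $x_1=0$ is a multiple of that of $G_0$. Setting $s=1$ shows that the multiple is zero. Thus $t'=0$ and $x_1$ divides $A_2$.

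As $\mathcal G$ has finite dimension, a finite subset $T_0$ of $Z$ imposes the same conditions as $Z$. ∎

The factor $(\sigma-1)(\sigma-s_1)$ is not zero at the origin. There is consequently a closed ball $D$ in $|x|<1/4$, centered on the $x_1$-axis, on which $f(\sigma(x),x)>0$. It is disjoint from $T_0$.

For $x\in D$ and small $\tau>0$, the quadratic equation

$$G_0(s,x)=\tau f(s,x) \tag{5}$$

has two roots, which tend uniformly to $\pm\sigma(x)$ as $\tau\to0$. Denote the positive root by $\sigma_\tau(x)$. Only values of $\tau$ will be used for which, throughout $D$, the other root is negative, $0<\sigma_\tau<2$, and $f(\sigma_\tau(x),x)>0$.

**Theorem 7.2:** Let $T_1\subset D$ be finite, and let $T_2\subset D\setminus T_1$ be admissible. Suppose that

$$Q=\{A\in\Pi_{2k-1}:\ A=0\text{ on }T_1,\ \ A\ge-1\text{ on }T_2\}$$

is bounded. Suppose also that $G_0+\tau fQ\subset\mathcal U$ and that $\sigma_\tau$ agrees with a polynomial on $T_2$. Then the cone over $Q$ occurs in $K_n(S)$ for all sufficiently large even $n$.

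*Proof:* The set $T=T_0\cup T_1\cup T_2$ is admissible. Put $H=\sigma$ on $T_0\cup T_1$ and $H=\sigma_\tau$ on $T_2$. This is a height function. Indeed, a polynomial which agrees with $\sigma_\tau$ on $T_2$ can be corrected at the finitely many other points by adding a multiple of a polynomial with real zero set $T_2$.

Let $F$ be the face of $\mathcal C$ on which the inequalities at $T_0\cup T_1$ are equalities. By Lemma 7.1 and (5), it consists of the polynomials $tG_0+fA$ with

$$A=0\text{ on }T_1,\qquad \tau t+A\ge0\text{ on }T_2.$$

If $t\le0$, every positive multiple of $A$ lies in $Q$. Then $A=0$, and hence $t=0$. If $t>0$, the conditions say that $A/(\tau t)\in Q$.

Thus $F$ is generated by $G_0+\tau fQ$ and lies in $\mathcal U$. Since $G_0$ is not divisible by $f$, the cone $F$ is isomorphic to the cone over $Q$. Theorem 4.2 completes the proof. ∎

### 8. Polytopes.

In one variable, division by the common zeros shows that every nonzero face of $K_n([0,1])$ is a copy of some $K_m([0,1])$. The only polytopes which arise as cross sections are then points and segments. With two variables every polytope arises.

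**Theorem 8.1:** Let $d\ge2$, and let $S\subset\mathbb R^d$ have nonempty interior. The cone over any polytope occurs in $K_n(S)$ for all sufficiently large even $n$.

*Proof:* A point is supplied by any extreme ray. Any other polytope can be written as

$$\{y\in\mathbb R^m:\ w^i\cdot y\ge-1,\ i=1,\dots,M\},\qquad m\ge1.$$

After a linear change of coordinates, all components $w^i_j$ are nonzero.

Put $p^i=(i,0,\dots,0)\in\mathbb R^d$ and $u_j=x_1+jx_2$ for $j=0,\dots,m$. We construct $q_j$, a polynomial in $u_j$ with only real and simple zeros, so that

$$q_0(p^i)=\prod_{j=1}^m w^i_j,\qquad q_j(p^i)=1/w^i_j\quad(1\le j\le m).$$

For $j\ge1$ the degree is to be $M$. The degree of $q_0$ is to be $M$ or $M+1$, chosen so that $(m-1)M+\deg q_0$ is an odd number $2k-1$. In addition, no three of the $q_j$ are to have a common zero.

Take $q_j=I_j+\Lambda_jR_j$, where $I_j$ is the interpolating polynomial of degree less than $M$, and $R_j=\prod_{i=1}^M(u_j-i)$. If degree $M+1$ is wanted, give $R_j$ one further simple real zero at which $I_j\ne0$. For large $\Lambda_j$, all zeros of $q_j$ are real and simple. Since $I_j$ and $R_j$ have no common zero, a given number is a zero of $q_j$ for at most one value of $\Lambda_j$. The $\Lambda_j$ can therefore be chosen in succession so as to avoid triple zeros.

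Define

$$\psi_j=\prod_{1\le l\le m,\ l\ne j}q_l,\qquad \varphi_j=q_0\psi_j\qquad(1\le j\le m).$$

Then $\varphi_j(p^i)=w^i_j$. Products of this kind are familiar from star configurations [8]. Let $Z$ be the union of the hyperplanes where $q_0=0$ and the flats of codimension two where $q_j=q_l=0$, for $1\le j<l\le m$. The claim is that the $\varphi_j$ span the polynomials in $\Pi_{2k-1}$ which vanish on $Z$.

Such a polynomial has the form $q_0A$, where $\deg A\le(m-1)M$. The factor $A$ vanishes on all the flats, since $q_0$ does not. A hyperplane on which $q_j=0$, $j\ge1$, contains $(m-1)M$ distinct flats. On that hyperplane $A$ is thus a constant multiple of $\psi_j$.

The constant is the same for all $M$ parallel hyperplanes of this family. It is the ratio of the coefficients of $t^{(m-1)M}$ in $A(x+te)$ and $\psi_j(x+te)$, where $e=(-j,1,0,\dots,0)$, and these coefficients do not depend on $x$. Call the constant $c_j$. Then $A-\sum_jc_j\psi_j$ vanishes on $mM$ distinct hyperplanes, and so it is zero. This proves the claim. Restriction to the same hyperplanes shows that the $\psi_j$ are linearly independent.

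Now dilate and translate the configuration so that the interior of $D$ contains all the $p^i$ and meets each hyperplane and flat of $Z$. Choose a finite set $T_1\subset Z\cap D$ which imposes the same conditions on $\Pi_{2k-1}$ as $Z$. Let $T_2=\{p^1,\dots,p^M\}$, which is disjoint from $Z$.

The map $y\mapsto\sum_jy_j\varphi_j$ identifies the given polytope with the set $Q$ of Theorem 7.2. By Lemma 4.1, $G_0+\tau fQ\subset\mathcal U$ for small $\tau$. Since $T_2$ is finite, $\sigma_\tau$ agrees with a polynomial on it. Theorem 7.2 applies. ∎

### 9. Semialgebraic Cones.

**Theorem 9.1:** A finite-dimensional convex cone occurs in $K_n(\mathbb R^d)$ for some $n$ and $d$ if and only if it is closed, pointed and semialgebraic.

*Proof:* The cone $K_n(\mathbb R^d)$ is semialgebraic by the Tarski–Seidenberg theorem. A face is its intersection with a linear subspace, so the conditions are necessary.

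Conversely, the zero cone and a ray plainly occur. Any other cone of the stated kind is isomorphic to the cone over a compact convex semialgebraic set $Q_0\subset\mathbb R^m$ with the origin in its interior. The set

$$Q_0^\circ=\{w:\ w\cdot y\ge-1\text{ for all }y\in Q_0\}$$

is compact and semialgebraic, and

$$Q_0=\{y:\ w\cdot y\ge-1\text{ for all }w\in Q_0^\circ\}.$$

By the finiteness theorem [3, Section 2.7], a closed semialgebraic set is a finite union of sets of the form $\{g_1\ge0,\dots,g_l\ge0\}$ with polynomials $g_i$. Apply this to $Q_0^\circ$, using the same $l$ for each piece, and replace each inequality by an equation $g_i(w)=v_i^2$. This exhibits $Q_0^\circ$ as the projection of a compact real algebraic set $M\subset\mathbb R^m\times\mathbb R^l$.

Take $k=1$ and $d=m+l+4$. Write points as $(x_1,x_2,w',v',e)$, with $w'\in\mathbb R^m$, $v'\in\mathbb R^l$ and $e=(e_1,e_2)\in\mathbb R^2$. Let $D$ have center $(\xi,0,\dots,0)$ and radius $2\eta$.

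The functions $\sigma$ and $\sigma_\tau$ depend only on $x_1$ and $|x|$. In particular, $\sigma$ has a constant value $s_0$ at the points $(\xi,0,0,0,e)$ with $|e|=\eta$. Fix $\varepsilon>0$ so small that the algebraic set

$$\{(\xi,0,\varepsilon w,\varepsilon v,e):\ (w,v)\in M,\ |e|=\eta\} \tag{6}$$

lies in $D$, with $|\sigma-s_0|<\eta/2$ on it. For small $\tau$ we then have $|\sigma_\tau-s_0|<\eta$ on it.

Let $T_2$ be the subset of (6) defined by the polynomial equation

$$G_0(s_0+e_1,x)=\tau f(s_0+e_1,x).$$

Since $s_0+e_1>0$, this equation says that $\sigma_\tau(x)=s_0+e_1$. Thus $\sigma_\tau$ agrees with a polynomial on $T_2$. For fixed $(w,v)\in M$, the value of $\sigma_\tau$ does not depend on the point $e$ of the circle $|e|=\eta$, so the equation has a solution on that circle. It follows that $T_2$ is admissible and that its $w'$-coordinates fill out $\varepsilon Q_0^\circ$.

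Let $T_1$ be a finite subset of $D\cap\{w'=0,\ x_2\ne0\}$ which affinely spans the subspace $w'=0$. It is disjoint from $T_2$. The elements of $\Pi_1$ which vanish on $T_1$ are the functions $y\cdot w'/\varepsilon$. Such a function is at least $-1$ on $T_2$ exactly when $y\in Q_0$.

Hence the set $Q$ of Theorem 7.2 is a linear copy of $Q_0$, and it does not depend on $\tau$. Taking $\tau$ small enough that $G_0+\tau fQ\subset\mathcal U$ completes the proof. ∎

### 10. Some Unsolved Problems.

Theorem 6.1 determines the order of the Carathéodory number for fixed $d$, but the two constants are far apart. It is not decided here whether

$$\operatorname{Car}K_n(\mathbb R^d)\Big/\binom{n+d}{d}$$

has a limit as $n$ runs through the even integers.

The polynomials shown to require many terms all have zeros. The proof gives no lower bound for strictly positive polynomials, and these may admit much shorter representations.

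Finally, in one variable the convex polynomials are obtained from the nonnegative ones by integrating twice, and this is how the theorem of Karlin and Shapley enters [13]. In several variables the same step carries the present results over to polynomials convex in one specified variable, taken modulo those affine in that variable. It does not treat joint convexity, because the entries of a Hessian satisfy differential identities. The order of the Carathéodory number for jointly convex polynomials is left open.
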